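\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Vopt}{\mathrm{V}_{\mathrm{opt}}}
\newcommand{\Vrel}{\mathrm{V}_{\mathrm{rel}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Av}{\mathsf{S}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Relaxation Gaps of Semidefinite Hierarchies for Low-Rank Sparse Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semidefinite Hierarchies for Low-Rank Sparse Ridge Regression}
\institute{}
\maketitle

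\begin{abstract}
Yi and Li showed that the optimal value of $k$-sparse ridge regression with a
feature matrix of rank $r\le k$ is at most $k/(k-r+1)$ times that of its
$k$-support norm relaxation. This paper asks how much semidefinite relaxations
can improve this ratio. For $k\ge r\ge2$, we prove that the worst-case gap of the
standard Lasserre hierarchy is still exactly $k/(k-r+1)$ at every level
$t\le\max\{k-r+1,\lfloor k/2\rfloor\}$, whereas level $k$ is exact. The instances
have large entries of polynomial bit length. We then strengthen the hierarchy by
imposing an objective bound as a constraint. If $r\ge2$ and both $r$ and $t$ are
at most a small constant multiple of $k$, the worst-case gap at level $t$ becomes
$1+\Theta\bigl(r^2/(k\max\{r,t\})\bigr)$, and small integer data attain this
order. All lower bounds are unconditional.
\end{abstract}

\section{Introduction}\label{sec:intro}
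Sparse ridge regression fits a regularized linear model with a limited number of
features. Given $X\in\R^{n\times p}$, $y\in\R^n$, a positive integer $k\le p$, and
$\mu>0$, the problem reads
\begin{equation}\label{eq:srr}
\Vopt:=\min_{\beta\in\R^p}\bigl\{Q(\beta):=\|y-X\beta\|_2^2+\mu\|\beta\|_2^2\ :\
\|\beta\|_0\le k\bigr\}.
\end{equation}
With $\mu=n\lambda$, this is $n$ times the objective in \cite{YL}, and the scaling
affects no ratio.

Suppose that $X$ has rank at most $r$, and let $\Vrel$ be the value of the squared
$k$-support norm relaxation of \eqref{eq:srr}. The relax-and-sparsify framework of
Yi and Li \cite[Corollary~2]{YL} gives
\begin{equation}\label{eq:YL}
\Vopt\le\frac{k}{k-r+1}\,\Vrel\qquad\text{whenever }k\ge r.
\end{equation}
They choose this relaxation for its scalability and point out that semidefinite
programming (SDP) can give tighter bounds at a higher cost.

We study what that higher cost can buy in terms of $k$ and $r$. Our yardstick is
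the Lasserre, or sum-of-squares, hierarchy \cite{Las,Par}, whose level $t$ is an
SDP of size $p^{O(t)}$. It turns out that the standard hierarchy leaves the ratio
in \eqref{eq:YL} unchanged over a long range of levels. In rank two, nothing is
gained before level $k$, where the SDP has a row for every candidate support. A
stronger version of the hierarchy does improve the ratio, and we determine the
rate of improvement.

\subsection{Literature review}
Three lines of work are relevant to our results.

\medskip
\noindent\emph{Convex Relaxations.} The squared $k$-support norm relaxation
\cite{AFS} is equivalent to the Boolean and perspective relaxations
\cite{PWE,XD}. Stronger SDP relaxations include the optimal perspective relaxation
\cite{DCL}, the sparsity-cone relaxation \cite{HNTW} (equivalent to the former for
\eqref{eq:srr}), the spartrahedron relaxation \cite{CL}, and the rank-one
relaxations \cite{AG}. Proposition~\ref{prop:basic} places their defining
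inequalities in the Lasserre hierarchy.

\medskip
\noindent\emph{Rank-Dependent Gaps.} Askari, d'Aspremont, and El Ghaoui \cite{AAE}
derived rank-dependent bounds from the Shapley--Folkman theorem. Yi and Li
\cite{YL} proved the tight sparsity bound $k+r-1$ and deduced \eqref{eq:YL}, but
gave no lower bound on the gap. Nikolov, Singh, and Tantipongpipat \cite{NST}
showed that $k/(k-r+1)$ is the exact gap of the basic convex relaxation of
$r$-dimensional A-optimal design with repetitions. Our first instance is a
regression analogue of their gap example; the new part is that it survives the
hierarchy. We are not aware of earlier rank-dependent gap lower bounds for SDP
relaxations of \eqref{eq:srr}.

\medskip
\noindent\emph{Sum-of-Squares Bounds.} Grigoriev \cite{GriK} proved a linear degree
lower bound for one knapsack equation. Linear lower bounds for parity systems are
due to Grigoriev \cite{GriP} and Schoenebeck \cite{Sch}. Lee, Prakash, de Wolf, and
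Yuen \cite{LPWY} reproved the knapsack bound using a decomposition of Blekherman,
which we also use. The hierarchy converges quickly for maximum knapsack
\cite{KMN}. For minimum knapsack, a tiny demand keeps the gap unbounded until the
last level \cite{KLM} (see also \cite{KSZ}), and adding the objective as a
constraint restores fast convergence \cite{Mas}. We find a similar contrast for
\eqref{eq:srr}, although its constraints contain no data and its objective is a
convex quadratic in continuous variables.

\subsection{Contributions and Organization}
Let $\Gamma_t(k,r)$ be the worst-case gap of level $t$ over instances of rank at
most $r$. Let $\Gamma_t^+(k,r)$ be the same quantity when the \emph{objective cut}
$Q(\beta)\le\tau$ is added as a constraint and $\tau$ is minimized. We prove the
following results.
\begin{enumerate}[(i)]
\item \textbf{Exact gap of the standard hierarchy.} For $k\ge r\ge2$,
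\[
\Gamma_t(k,r)=\frac{k}{k-r+1}\qquad\text{for all }
1\le t\le\max\{k-r+1,\lfloor k/2\rfloor\}
\]
(Theorem~\ref{thm:exact}), while $\Gamma_k(k,r)=1$. The range of levels is
therefore optimal for $r=2$, and optimal up to a factor of two for every $r$. The
instances have $3kr$ features and large entries of polynomial bit length.
\item \textbf{Tight gap with an objective cut.} There is an absolute constant
$c>0$ such that, for $2\le r\le ck$ and $1\le t\le ck$,
\[
1+\frac{c\,r^2}{k\max\{r,t\}}\le\Gamma_t^+(k,r)\le1+\frac{4r^2}{k\max\{r,t\}}
\]
(Theorem~\ref{thm:cut}). Thus the excess of order $r/k$ in \eqref{eq:YL} persists
for the first $r$ levels and then decays like $1/t$. The lower bound uses feature
entries in $\{-1,0,1,2\}$.
\item \textbf{Simultaneous knapsack equations.} For the lower bound in (ii), we
construct fewer than $r$ linear equations in $O(r+t)$ binary variables that level
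$t$ cannot refute, although every binary vector violates $\Omega(r)$ of them
(Theorem~\ref{thm:knap}).
\end{enumerate}
These results limit every guarantee proved by comparison with the relaxation
value. They are not hardness results for general algorithms.

\medskip
\noindent\textit{Organization:} Section~\ref{sec:hier} defines the hierarchies and
collects tools. Section~\ref{sec:exact} treats the standard hierarchy, and
Section~\ref{sec:cut} treats the objective cut. Section~\ref{sec:concl} concludes.

\medskip
\noindent\textit{Notation:} We write $[p]=\{1,\dots,p\}$ and
$(\sigma)_d=\sigma(\sigma-1)\cdots(\sigma-d+1)$. For a nonnegative integer vector
$a$, we write $|a|=\sum_ia_i$ and $\beta^a=\prod_i\beta_i^{a_i}$. For binary
variables $z$, the symbol $z_T$ denotes the product $\prod_{i\in T}z_i$. In
contrast, $\beta_T$ is a subvector, $X_T$ is a column submatrix, and $X_i$ is a
column. The spectral norm is $\|A\|$. The degree of a function on a Boolean cube is
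that of its multilinear form. Finally, $\poly$ denotes a nonnegative quantity
bounded by a fixed polynomial in $k$ and $r$.

\section{Semidefinite Hierarchies and Basic Properties}\label{sec:hier}
In this section, we define the two hierarchies and compare them with known
relaxations. We then introduce an averaging operator used in both lower bounds.

\subsection{The Two Hierarchies}
We model the support by the constraints $z_i^2=z_i$, $z_i\beta_i=\beta_i$, and
$|z|=k$. Let $\cA$ be the algebra of polynomial functions on
\[
\cU:=\{(z,\beta)\in\{0,1\}^p\times\R^p:\ \beta_i=0\text{ whenever }z_i=0\}.
\]
It has a basis of \emph{monomials} $z_Z\beta^a$ with $Z\cap\supp a=\emptyset$. Such
a monomial has degree $|Z|+|a|$, and $\cA_d$ is the span of the monomials of degree
at most $d$. The substitutions $z_i^2\to z_i$ and $z_i\beta_i\to\beta_i$ never
raise the degree, so the following is the usual Lasserre relaxation of this
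formulation.

\begin{definition}[Hierarchies and gaps]\label{def:hier}
A \emph{level-$t$ functional} is a linear map $L:\cA_{2t}\to\R$ such that
\[
L(1)=1,\qquad L(q^2)\ge0\ \ \forall q\in\cA_t,\qquad
L\bigl((|z|-k)q\bigr)=0\ \ \forall q\in\cA_{2t-1}.
\]
Let $\V_t$ be the infimum of $L(Q)$ over these functionals. Let $\V_t^+$ be the
infimum of all $\tau$ for which some level-$t$ functional satisfies
\begin{equation}\label{eq:cut}
L\bigl((\tau-Q)q^2\bigr)\ge0\qquad\forall q\in\cA_{t-1}.
\end{equation}
The gaps $\Gamma_t(k,r)$ and $\Gamma_t^+(k,r)$ are the suprema of $\Vopt/\V_t$ and
$\Vopt/\V_t^+$ over all instances of \eqref{eq:srr} with sparsity $k$, rank at most
$r$, and $y\ne0$.
\end{definition}

With the convention $0/0=0$, the relaxation of \cite{YL} is
\begin{gather*}
\Vrel=\min_\beta\ \|y-X\beta\|_2^2+\mu\phi(\beta;k),\\
\phi(\beta;k)=\min\Bigl\{\sum_i\beta_i^2/z_i:\ z\in[0,1]^p,\ \sum_iz_i\le k\Bigr\}.
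\end{gather*}

\begin{proposition}\label{prop:basic}
Let $L$ be a level-$t$ functional, $\bar z=L(z)$, $\bar\beta=L(\beta)$, and
$B=L(\beta\beta^\top)$. Then the following hold:
\begin{enumerate}[(i)]
\item $\bar z\in[0,1]^p$, $\sum_i\bar z_i=k$, $B\succeq\bar\beta\bar\beta^\top$, and
$\bar\beta_i^2\le\bar z_iB_{ii}$ for all $i$. In particular,
$L(Q)\ge\|y-X\bar\beta\|_2^2+\mu\sum_i\bar\beta_i^2/\bar z_i$;
\item If $t\ge2$, then $k\Diag(B_{11},\dots,B_{pp})\succeq B$; and
\item If $|T|\le t$, then
$\min\{1,\sum_{i\in T}\bar z_i\}\,B_{T,T}\succeq\bar\beta_T\bar\beta_T^\top$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:basic}. \qed
\end{proof}

Parts (i)--(iii) are the optimal perspective, spartrahedron, and rank-one
inequalities, respectively. Part (i), the choice $q=1$ in \eqref{eq:cut}, and
evaluation at an optimal solution give
\begin{equation}\label{eq:chain}
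\Vrel\le\V_t\le\V_t^+\le\Vopt.
\end{equation}

\begin{proposition}\label{prop:levelk}
If $k\ge2$, then $\V_k=\Vopt$ for every instance of \eqref{eq:srr}.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:levelk}. \qed
\end{proof}

\subsection{Averaging over Slices}
For functions of $w\in\{0,1\}^M$, define a linear operator $\Av_\sigma$ by
\[
\Av_\sigma(w_T):=\frac{(\sigma)_{|T|}}{(M)_{|T|}},\qquad\text{and let}\qquad
c_\kappa(\sigma):=\frac{(\sigma)_\kappa(M-\sigma)_\kappa}{(M)_{2\kappa}}
\quad(0\le\kappa\le M/2).
\]
Then $\Av_\sigma(F)$ is a polynomial in $\sigma$ of degree at most $\deg F$. For
$\sigma\in\{0,\dots,M\}$, it is the average of $F$ over the slice $|w|=\sigma$. The
next lemma is a form of Blekherman's decomposition \cite{LPWY,FM}.

\begin{lemma}\label{lem:slice}
There is a finite family of polynomials $\psi(w)$, of degrees $\kappa(\psi)\le M/2$,
with the following properties.
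\begin{enumerate}[(i)]
\item Every function of degree at most $d$ is a sum of terms $\psi\,P_\psi(|w|)$,
where $P_\psi$ is a univariate polynomial and $\kappa(\psi)+\deg P_\psi\le d$.
\item For $\sigma\in\{0,\dots,M\}$, every $F$, and every integer $i\ge0$,
\[
\Av_\sigma(|w|F)=\sigma\Av_\sigma(F),\qquad
\Av_\sigma(\psi\psi'|w|^i)=
\begin{cases}c_{\kappa(\psi)}(\sigma)\,\sigma^i,&\psi=\psi',\\0,&\psi\ne\psi'.\end{cases}
\]
\item The two identities in (ii) hold for all real $\sigma$ if $\deg F<M$ and if
$\kappa(\psi)+\kappa(\psi')+i\le M$, respectively.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slice}. \qed
\end{proof}

\section{Exact Gap of the Standard Hierarchy}\label{sec:exact}
In this section, we fix $r\ge2$ and $1\le t\le\max\{k-r+1,\lfloor k/2\rfloor\}$.
The upper limit on $t$ is equivalent to
\begin{equation}\label{eq:budget}
t+\min\{t,r-1\}\le k.
\end{equation}

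\subsection{The Instance}
Let $0<\mu\le1$ and let $K$ be a positive integer. Split $p=3kr$ features into
groups $P_1,\dots,P_r$ of size $3k$. With unit vectors $e_1,\dots,e_r\in\R^r$, set
\begin{equation}\label{eq:inst}
X_i=e_1\ \ (i\in P_1),\qquad X_i=Ke_j\ \ (i\in P_j,\ j\ge2),\qquad
y=e_1+\dots+e_r.
\end{equation}

\begin{lemma}\label{lem:opt}
Let $\tilde k=\max\{k-r+1,0\}$. Instance \eqref{eq:inst} has
$\Vopt\ge\mu/(\tilde k+\mu)$.
\end{lemma}
\begin{proof}
A support with $u_j$ features from each $P_j$ has optimal value
\[
\frac{\mu}{\mu+u_1}+\sum_{j\ge2}\frac{\mu}{\mu+K^2u_j}.
\]
This is at least $1$ if $u_j=0$ for some $j\ge2$. Otherwise $u_1\le k-r+1$. \qed
\end{proof}

Let $\ell_j:=\sum_{i\in P_j}\beta_i$ for $j\ge2$. The last $r-1$ responses are
fitted exactly when every $\ell_j$ equals $\varepsilon=1/K$. If $\varepsilon$ were
zero, the whole budget could go to $P_1$, giving the value $\mu/k$. For
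$\varepsilon>0$, a true solution must give up $r-1$ features, however small
$\varepsilon$ is. We show that the hierarchy does not detect this jump. To do so,
we start from a probability distribution for $\varepsilon=0$ and deform it. The
difficulty is that its moment matrix is singular, so we must identify the kernel
and move it along with $\varepsilon$.

\subsection{Reduced Monomials}
Reserve a set $W$ of $2k$ features of $P_1$, which will absorb unused budget. Call
all other features \emph{core} features, and let $\cB_d\subseteq\cA_d$ consist of
the polynomials in the core variables. Define
\[
\cJ_d(\varepsilon):=\sum_{j\ge2}(\ell_j-\varepsilon)\,\cB_{d-1},\qquad
\cJ_0(\varepsilon):=\{0\}.
\]

\begin{definition}[Reduced monomials]
For a set $Z$ with $|Z|\le2t$ and for $j\ge2$, the \emph{pivot} $\pi_j(Z)$ is the
smallest index in $P_j\setminus Z$. A monomial $z_Z\beta^a\in\cB_{2t}$ is
\emph{reduced} if $\supp a$ contains none of the pivots $\pi_j(Z)$. For $d\le2t$,
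let $\cH_d$ be the span of the reduced monomials of degree at most $d$.
\end{definition}

The pivots exist because $2t<3k$. The first lemma gives a complement of
$\cJ_d(\varepsilon)$ that does not depend on $\varepsilon$.

\begin{lemma}\label{lem:normal}
For $d\le2t$ and all real $\varepsilon$, we have
$\cB_d=\cH_d\oplus\cJ_d(\varepsilon)$. Let $N_\varepsilon:\cB_{2t}\to\cH_{2t}$ be
the associated projection. It maps each monomial to an integer combination of terms
$\varepsilon^i\cdot(\text{reduced monomial})$, with coefficients independent of
$\varepsilon$ and of total absolute value at most $2^{\poly}$.
\end{lemma}
\begin{proof}
A monomial of $\cB_d$ that is not reduced has the form $f\beta_\pi$, where
$f=z_Z\beta^a\in\cB_{d-1}$ and $\pi=\pi_j(Z)$. Modulo $\cJ_d(\varepsilon)$,
\[
f\beta_\pi\equiv\varepsilon f-\sum_{i\in P_j\setminus\{\pi\}}f\beta_i.
\]
Each of the $3k$ terms on the right has degree at most $d$. A term with $i\in Z$
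has a smaller set $Z$. Every other term has the same $Z$ and a smaller total
exponent on the pivots. Hence the rewriting stops within $(2t+1)^2$ rounds. This
proves $\cB_d=\cH_d+\cJ_d(\varepsilon)$, with total coefficient size at most
$(3k)^{(2t+1)^2}$.

To see that the sum is direct, suppose that $h=\sum_Zz_Zh_Z(\beta)$ is a nonzero
element of $\cH_d\cap\cJ_d(\varepsilon)$. Take an inclusion-maximal $Z$ with
$h_Z\ne0$. The polynomial $h_Z$ involves neither the indices in $Z$ nor the pivots
of $Z$. We can therefore choose $\beta$ with $\beta_Z=0$, $h_Z(\beta)\ne0$, and all
$\ell_j=\varepsilon$. Set $z_i=1$ outside $Z$, and take the alternating sum of $h$
over the $2^{|Z|}$ choices of $(z_i)_{i\in Z}$. A term $z_{Z'}h_{Z'}$ cancels unless
$Z'\supseteq Z$, so the sum is $\pm h_Z(\beta)\ne0$. But
$h\in\cJ_d(\varepsilon)$ vanishes at all these points, a contradiction. \qed
\end{proof}

The second lemma shows that sparse points already detect every reduced polynomial.
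Let $\Omega_s$ be the finite set of points $(z,\beta)\in\cU$ that vanish on $W$ and
satisfy
\[
|z|\le s,\qquad\ell_2=\dots=\ell_r=0,\qquad\beta\in\{-k,\dots,k\}^p.
\]
Write $\|h\|_{\rm c}$ for the largest absolute coefficient of $h$ in the monomial
basis.

\begin{lemma}\label{lem:test}
If $d\le t$ and $d+\min\{d,r-1\}\le s$, then every $h\in\cH_d$ satisfies
$\max_{\Omega_s}|h|\ge2^{-\poly}\|h\|_{\rm c}$.
\end{lemma}
\begin{proof}
Fix a reduced monomial $z_Z\beta^a\in\cH_d$. Let $S$ consist of $\supp a$ and the
pivots $\pi_j(Z)$ of those groups $P_j$, $j\ge2$, that meet $\supp a$. Then
$S\cap Z=\emptyset$ and $|Z|+|S|\le d+\min\{d,r-1\}\le s$.

For $Y\subseteq Z$ and an integer vector $0\le u\le a$, define a point
$\omega(Y,u)\in\Omega_s$ as follows. Its vector $z$ is the indicator of $Y\cup S$.
Its vector $\beta$ equals $u$, except that
$\beta_{\pi_j(Z)}=-\sum_{i\in P_j}u_i$ for $j\ge2$. Consider the finite difference
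\[
D_{Z,a}(h):=\sum_{Y\subseteq Z}\ \sum_{0\le u\le a}
(-1)^{|Z\setminus Y|+|a-u|}\prod_i\binom{a_i}{u_i}\;h\bigl(\omega(Y,u)\bigr).
\]
It satisfies $|D_{Z,a}(h)|\le2^d\max_{\Omega_s}|h|$.

Apply $D_{Z,a}$ to a reduced monomial $z_{Z'}\beta^{a'}$. The sum over $Y$ vanishes
unless $Z'\supseteq Z$. If $Z'=Z$, then $\beta^{a'}=u^{a'}$ at these points. In that
case the result is zero unless $a'\ge a$, and it is $\prod_ia_i!\ge1$ if $a'=a$.

Thus the matrix of the maps $D_{Z,a}$ in the reduced basis is triangular for the
lexicographic order of $(|Z|,|a|)$, and it is diagonal within each of the at most
$(d+1)^2$ layers of this order. It has at most $(2p+1)^d$ rows, entries of absolute
value at most $(2k)^d$, and diagonal entries at least $1$. Back substitution loses
a factor $2^{\poly}$ per layer, which proves the claim. \qed
\end{proof}

\subsection{The Gap}
We now construct the functional.

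\begin{proposition}\label{prop:pseudo}
There is a threshold $K_0\le2^{\poly}/\mu^2$ such that instance \eqref{eq:inst}
has $\V_t\le(1+\mu)\mu/k$ for all $K\ge K_0$.
\end{proposition}
\begin{proof}
Let $\varepsilon=1/K$, $\delta=\mu^2/(10k^5)$, $M=|W|=2k$, and
$\sigma=k-\sum_{i\notin W}z_i$. The proof has three steps.

\smallskip
\noindent\textbf{Step I:} deform a distribution on the core. Let $\omega^*$ be the
point with $z_i=1$ and $\beta_i=1/k$ on $P_1\setminus W$, and zero elsewhere. On
$\cB_{2t}$, define
\[
\Lambda_0(f):=(1-\delta)f(\omega^*)+\frac{\delta}{|\Omega_k|}\sum_{\omega\in\Omega_k}f(\omega),
\qquad\Lambda_\varepsilon:=\Lambda_0\circ N_\varepsilon.
\]
Then $\Lambda_\varepsilon(1)=1$, and $\Lambda_\varepsilon$ vanishes on
$\cJ_{2t}(\varepsilon)$. Since $\Lambda_0$ vanishes on $\cJ_{2t}(0)$, we have
$\Lambda_0=\Lambda_0\circ N_0$. Monomials are bounded by $k^{2t}$ on the support of
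$\Lambda_0$, so Lemma~\ref{lem:normal} gives
\begin{equation}\label{eq:close}
|\Lambda_\varepsilon(f)-\Lambda_0(f)|\le\varepsilon\,2^{\poly}\|f\|_{\rm c}
\qquad\forall f\in\cB_{2t}.
\end{equation}

Let $0\le\kappa\le t$ and $h\in\cH_{t-\kappa}$. On the support of $\Lambda_0$, we
have $\sigma\in\{0,\dots,k\}$ and hence $c_\kappa(\sigma)\ge0$. On
$\Omega_{k-\kappa}$, both $\sigma$ and $M-\sigma$ are at least $\kappa$, so
$c_\kappa(\sigma)\ge1/(2k)!$. By \eqref{eq:budget}, Lemma~\ref{lem:test} applies
with $d=t-\kappa$ and $s=k-\kappa$. As $|\Omega_k|\le(2k+2)^p$, we obtain
\[
\Lambda_0\bigl(c_\kappa(\sigma)h^2\bigr)\ge\delta\,2^{-\poly}\|h\|_{\rm c}^2.
\]
Also $\|c_\kappa(\sigma)h^2\|_{\rm c}\le2^{\poly}\|h\|_{\rm c}^2$. By
\eqref{eq:close}, every $\varepsilon\le\delta\,2^{-\poly}$ therefore satisfies
\begin{equation}\label{eq:pos}
\Lambda_\varepsilon\bigl(c_\kappa(\sigma)h^2\bigr)\ge0.
\end{equation}
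This extends to all $h\in\cB_{t-\kappa}$ by Lemma~\ref{lem:normal}. Indeed, adding
an element of $\cJ_{t-\kappa}(\varepsilon)$ to $h$ changes $c_\kappa(\sigma)h^2$ by
an element of $\cJ_{2t}(\varepsilon)$.

\smallskip
\noindent\textbf{Step II:} fill the budget. Let $w=(z_i)_{i\in W}$. To define $L$ on
$\cA_{2t}$, first substitute $\beta_W=0$, and then set
\[
L(f\,w_T):=\Lambda_\varepsilon\bigl(f\,\Av_\sigma(w_T)\bigr)
\qquad\text{for }f\in\cB_{2t-|T|}.
\]
Clearly $L(1)=1$. Since $|z|-k=|w|-\sigma$ and $2t\le M$,
Lemma~\ref{lem:slice}(iii) gives the cardinality condition.

Let $q\in\cA_t$. By Lemma~\ref{lem:slice}(i), after the substitution we can write
$q=\sum_\psi\psi\,q_\psi$, where $q_\psi$ is a polynomial in $|w|$ and the core
variables, of degree at most $t-\kappa(\psi)$. Replace $|w|$ by $\sigma$ in
$q_\psi$ to obtain $h_\psi\in\cB_{t-\kappa(\psi)}$. Lemma~\ref{lem:slice}(iii) and
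\eqref{eq:pos} yield
\[
L(q^2)=\sum_\psi\Lambda_\varepsilon\bigl(c_{\kappa(\psi)}(\sigma)h_\psi^2\bigr)\ge0.
\]
Hence $L$ is a level-$t$ functional.

\smallskip
\noindent\textbf{Step III:} evaluate the objective. For $j\ge2$, the squared
residual $K^2(\ell_j-\varepsilon)^2$ lies in $\cJ_{2t}(\varepsilon)$. Thus
$L(Q)=\Lambda_\varepsilon(Q_0)$, where
\[
Q_0:=\Bigl(1-\sum_{i\in P_1\setminus W}\beta_i\Bigr)^2+\mu\sum_{i\notin W}\beta_i^2.
\]
We have $Q_0(\omega^*)=\mu/k$, and $Q_0\le(1+k^2)^2+k^3\le5k^4$ on $\Omega_k$. By
\eqref{eq:close},
\[
L(Q)\le\frac\mu k+\frac{\mu^2}{2k}+\varepsilon\,2^{\poly}.
\]
The last term is at most $\mu^2/(2k)$ once $K\ge2^{\poly}/\mu^2$. \qed
\end{proof}

\begin{theorem}\label{thm:exact}
Let $r\ge2$ and $1\le t\le\max\{k-r+1,\lfloor k/2\rfloor\}$. Then
\[
\Gamma_t(k,r)=\frac{k}{k-r+1}\ \text{ if }k\ge r,\qquad
\Gamma_t(k,r)=\infty\ \text{ if }k<r.
\]
\end{theorem}
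\begin{proof}
Lemma~\ref{lem:opt} and Proposition~\ref{prop:pseudo} give
$\Gamma_t(k,r)\ge k/\bigl((1+\mu)(\tilde k+\mu)\bigr)$. Let $\mu\to0$. For $k\ge r$,
the reverse inequality follows from \eqref{eq:YL} and \eqref{eq:chain}. \qed
\end{proof}

Together with Proposition~\ref{prop:levelk}, this settles every level in rank two.

\begin{corollary}
For $k\ge2$, we have $\Gamma_t(k,2)=k/(k-1)$ if $t<k$, and $\Gamma_t(k,2)=1$ if
$t\ge k$.
\end{corollary}

\begin{remark}
For the remaining levels $k-r+1<t<k$, applying Theorem~\ref{thm:exact} with rank
$k-t+1$ gives $\Gamma_t(k,r)\ge k/t$. Hence $k$ is the first level that is always
exact, for every $k,r\ge2$.
\end{remark}

\section{Tight Gap with an Objective Cut}\label{sec:cut}
In this section, we study $\V_t^+$. Constraint \eqref{eq:cut} keeps the objective
below $\tau$ even after conditioning on a rare event. We first use this to improve
\eqref{eq:YL}, and then show that the improvement has the best possible order.

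\subsection{Conditioning and Binary Redistribution}
We need a variant of the binary redistribution guarantee \cite[Theorem~5]{YL} in
which column norms replace the spectral norm. Its proof follows theirs.

\begin{lemma}\label{lem:round}
If $X$ has rank at most $r$ and $\|X_i\|_2^2\le\rho\mu$ for all $i$, then
$\Vopt\le\bigl(1+\rho r/(2k)\bigr)\Vrel$.
\end{lemma}
\begin{proof}
We use the following facts from \cite[Definition~1, Theorem~2, Lemmas~4 and~6,
Corollary~3]{YL}. Either $\Vopt=\Vrel$, or there are an optimal relaxation solution
$\beta^*$, a number $\Delta>0$ with $k\Delta^2\le\phi(\beta^*;k)$, and a set $I$
with $|I|\le r$, as follows. The vector $u^*=(|\beta_i^*|/\Delta)_{i\in I}$ lies in
$(0,1)^I$ and has an integer sum. Let $\beta(u)$ arise from $\beta^*$ by replacing
entry $i\in I$ with $\sign(\beta_i^*)\Delta u_i$. For every binary $u$ with the same
sum as $u^*$, the vector $\beta(u)$ is $k$-sparse and
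$\|\beta(u)\|_2^2=\phi(\beta^*;k)$.

Since $\|X_i\pm X_j\|_2^2\le4\rho\mu$, the function
\[
F(u):=\|y-X\beta(u)\|_2^2+2\rho\mu\Delta^2\sum_{i\in I}u_i(1-u_i)
\]
is concave in each direction $e_i-e_j$. Pipage rounding \cite{AS} therefore gives a
binary $u$ with the same sum and $F(u)\le F(u^*)$. It follows that
$Q(\beta(u))\le\Vrel+\rho\mu\Delta^2r/2$. Finally, $\mu k\Delta^2\le\Vrel$. \qed
\end{proof}

We make the columns short by conditioning on a set of maximum determinant. Such
sets are used to control leverage scores in design algorithms; see, e.g.,
\cite{BLS}.

\begin{proposition}\label{prop:upper}
For $r<t\le k$, we have
\[
\Gamma_t^+(k,r)\le1+\frac{r^2}{2(t-r)(k-t+1)}.
\]
\end{proposition}
\begin{proof}
Let $L$ be a level-$t$ functional satisfying \eqref{eq:cut}, and write
$G_T=\mu I_n+X_TX_T^\top$. The cardinality condition gives
$\sum_{|T|=t-1}L(z_T)=\binom{k}{t-1}>0$. Among the sets of size $t-1$ with
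$L(z_T)>0$, choose $T$ to maximize $\det G_T$. Then
$L_T(f):=L(z_Tf)/L(z_T)$ is a level-$1$ functional. Taking $q=z_T$ in
\eqref{eq:cut} gives $L_T(Q)\le\tau$. Let $\bar z=L_T(z)$ and
$R=\{i\notin T:\bar z_i>0\}$. We have $\bar z_i=1$ on $T$ and
$\sum_{i\in R}\bar z_i=k-t+1$.

Fix $i\in R$ and let $S=T\cup\{i\}$. For each $j\in S$,
\[
L(z_{S\setminus\{j\}})=L(z_S)+L\bigl((z_{S\setminus\{j\}}(1-z_j))^2\bigr)>0.
\]
Let $h_j=X_j^\top G_S^{-1}X_j$, so that
$\det G_{S\setminus\{j\}}=(1-h_j)\det G_S$. The choice of $T$ implies $h_i\le h_j$
for all $j\in S$. Since $\sum_{j\in S}h_j\le r$, we get $h_i\le r/t$. By the
Sherman--Morrison formula,
\begin{equation}\label{eq:lev}
X_i^\top G_T^{-1}X_i=\frac{h_i}{1-h_i}\le\frac{r}{t-r}.
\end{equation}

Next we eliminate $\beta_T$ using
\[
\min_{\beta_T}\ \|v-X_T\beta_T\|_2^2+\mu\|\beta_T\|_2^2=\mu v^\top G_T^{-1}v.
\]
This leaves an instance of \eqref{eq:srr} with features
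$\sqrt\mu\,G_T^{-1/2}X_R$, response $\sqrt\mu\,G_T^{-1/2}y$, and sparsity $k-t+1$.
Its optimal value is at least $\Vopt$. By Proposition~\ref{prop:basic}(i) applied
to $L_T$, its relaxation value is at most $\tau$. By \eqref{eq:lev},
Lemma~\ref{lem:round} applies to it with $\rho=r/(t-r)$. Taking the infimum over
$\tau$ completes the proof. \qed
\end{proof}

\subsection{Simultaneous Knapsack Equations}
We say that level $t$ \emph{accepts} a system $Au=b$ in binary variables $u$ if
there is a linear functional $L$ on the functions of degree at most $2t$ such that
$L(1)=1$, $L(q^2)\ge0$ for $\deg q\le t$, and $L\bigl((Au-b)_eq\bigr)=0$ for every
row $e$ and $\deg q\le2t-1$.

The gap we obtain is governed by $\min_u\|Au-b\|_2^2/\|A\|^2$. For $r$ disjoint
copies of Grigoriev's knapsack equation, this quantity has order $r/t$. To gain
another factor of $r$, we use equations with only $O(1+t/r)$ variables each and
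link them through a parity system.

\begin{theorem}\label{thm:knap}
There is an absolute constant $C\ge1$ with the following property. For all $r\ge2$
and $t\ge1$, there is a system $Au=b$ of at most $r-1$ equations in $N\le C(r+t)$
binary variables that level $t$ accepts, and such that
\begin{equation}\label{eq:far}
\|Au-b\|_2^2\ge\frac{r^2\,(1+\|A\|^2)}{C\max\{r,t\}}\qquad\forall u\in\{0,1\}^N.
\end{equation}
Every binary $u$ violates at least $r/C$ equations. The entries of $A$ lie in
$\{-1,0,2\}$, and those of $b$ lie in $[N]$.
\end{theorem}
\begin{proof}
We use the following theorem \cite{GriP,Sch}. There are an integer $C_0\ge1$ and a
constant $\gamma>0$ such that $C_0\nu$ independent uniformly random equations
\[
\xi_e:=\prod_{v\in e}\xi_v=(-1)^{\eta_e},\qquad e\subseteq[\nu],\ |e|=3,\
\eta_e\in\{0,1\},
\]
in $\xi\in\{\pm1\}^\nu$ have two properties with probability $1-o(1)$. First, every
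assignment violates at least a third of them. Second, some linear functional $L_0$
on functions of $\xi$ satisfies $L_0(1)=1$ and
\[
L_0(q^2)\ge0,\qquad L_0\bigl((\xi_e-(-1)^{\eta_e})q\bigr)=0
\qquad\text{for all $e$ and }\deg q\le\gamma\nu.
\]

Delete every equation containing a variable that occurs more than $D_0:=108C_0$
times. By Markov's inequality, each equation is deleted with probability at most
$9C_0/D_0=1/12$. So at most a sixth are deleted with probability at least $1/2$.
Hence, for all $\nu$ at least some constant $\nu_0\ge1$, there is a system that
admits $L_0$, has at most $C_0\nu$ equations and at most $D_0$ occurrences per
variable, and has at least $\nu/6$ violated equations under every assignment.

Set $\nu=\lfloor(r-1)/C_0\rfloor$. If $\nu<\nu_0$, then $r$ is bounded, and we use
Grigoriev's equation $2|w|=2t-1$ in $M=2t$ variables \cite{GriK}. By
Lemma~\ref{lem:slice}, the functional $\Av_{t-1/2}$ shows that level $t$ accepts
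it, because $c_\kappa(t-1/2)>0$ for $\kappa\le t$. The residual is always odd and
$\|A\|^2=8t$, so the theorem holds in this case.

Now assume $\nu\ge\nu_0$, and let $m$ be the smallest odd integer with
$\gamma\nu m\ge6t$. Then $\nu=\Theta(r)$ and $m=O(\max\{r,t\}/r)$.

\smallskip
\noindent\textbf{Step I:} construct the system. Replace each $\xi_v$ by a block of
$m$ bits, through $\xi_v=\prod_{i\in[m]}(1-2x_{v,i})$. Let $x^e$ denote the $3m$
bits of equation $e$. We call $e$ \emph{satisfied} if
$|x^e|\equiv\eta_e\pmod2$. For each $e$, add a block $w^e$ of $M=4m$ new bits and
the equation
\begin{equation}\label{eq:system}
2|w^e|-|x^e|=2m+\eta_e,\qquad\text{i.e.,}\qquad
|w^e|=\sigma_e:=m+\frac{|x^e|+\eta_e}{2}.
\end{equation}
If $e$ is satisfied, then $\sigma_e\in\{0,\dots,M\}$.

This system has $N\le5C_0\nu m=O(r+t)$ variables. Each unsatisfied $e$ has an odd
residual. Thus at least $\nu/6$ equations are always violated, and
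$\|Au-b\|_2^2\ge\nu/6$. The nonnegative matrix $AA^\top$ has row sums at most
$(16+3D_0)m$, which bounds $\|A\|^2$. This proves \eqref{eq:far}. It remains to show
that level $t$ accepts the system.

\smallskip
\noindent\textbf{Step II:} lift $L_0$ to the bits $x$. Let
$L_1(f):=L_0(\E[f\mid\xi])$, where $x$ is uniform. For a set $S$ of bits, let
$\chi_S=\prod_{(v,i)\in S}(1-2x_{v,i})$. If $S$ is a union of blocks, then $\chi_S$
is a product of $|S|/m$ of the variables $\xi_v$. Otherwise
$\E[\chi_S\mid\xi]=0$. Hence $\deg\E[f\mid\xi]\le(\deg f)/m$.

Suppose that $f$ vanishes whenever $e$ is satisfied. Then
$f=f\cdot(1-(-1)^{\eta_e}\xi_e)/2$, and therefore
\begin{equation}\label{eq:kill}
L_1(f)=0\qquad\text{for every such $f$ with }\deg f\le6t.
\end{equation}

Since $m$ is odd, each $\chi_S$ equals $\chi_R\prod_{v\in U}\xi_v$, where $R$ contains
less than half of every block and $U$ lists the blocks of which $S$ contains more
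than half. In particular, $|U|\le2|S|/m$. So any $f$ of degree at most $3t$ can be
written as $\sum_R\chi_Rf_R(\xi)$ with $\deg f_R\le6t/m\le\gamma\nu$. The symmetric
difference of two distinct such sets $R$ is not a union of blocks. Thus
$\E[f^2\mid\xi]=\sum_Rf_R^2$, and
\begin{equation}\label{eq:psd1}
L_1(f^2)\ge0\qquad\text{if }\deg f\le3t.
\end{equation}

\smallskip
\noindent\textbf{Step III:} lift $L_1$ to the bits $w$. Define a linear functional by
\[
L\Bigl(f(x)\prod_eF_e(w^e)\Bigr):=L_1\Bigl(f\prod_e\Av_{\sigma_e}(F_e)\Bigr).
\]
Then $L(1)=1$. Suppose that each function $g_e(x^e)$ agrees with
$\Av_{\sigma_e}(F_e)$ whenever $e$ is satisfied. Replacing one factor at a time and
using \eqref{eq:kill}, we obtain
\begin{equation}\label{eq:replace}
L\Bigl(f\prod_eF_e\Bigr)=L_1\Bigl(f\prod_eg_e\Bigr)
\quad\text{if }\deg f+\sum_e\max\{\deg F_e,\deg g_e\}\le6t.
\end{equation}
Together with the first identity of Lemma~\ref{lem:slice}(ii), this gives
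$L(|w^e|q)=L(\sigma_eq)$ for $\deg q\le2t-1$. So $L$ respects \eqref{eq:system}.

\smallskip
\noindent\textbf{Step IV:} prove positivity. We claim that for each $e$ and
$\kappa\le M/2$, there is a function $\tilde c_{e,\kappa}(x^e)$ that equals
$c_\kappa(\sigma_e)$ whenever $e$ is satisfied and is a sum of squares of
polynomials of degree at most $3\kappa$. There are two cases.
\begin{enumerate}[(i)]
\item If $\kappa\le m$, take $c_\kappa(\sigma_e)$ itself. Up to a positive constant,
it is the product, over $0\le i<\kappa$, of the factors
\begin{align*}
\sigma_e-i&=\Bigl(m+\frac{\eta_e}2-i\Bigr)+\frac12\sum_l(x^e_l)^2,\\
M-\sigma_e-i&=\Bigl(\frac{3m-\eta_e}2-i\Bigr)+\frac12\sum_l(1-x^e_l)^2.
\end{align*}
These $2\kappa$ factors are sums of squares of affine functions.
\item If $\kappa>m$, take the square of the function that equals
$\sqrt{c_\kappa(\sigma_e)}$ when $e$ is satisfied and is zero otherwise. This
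function is real, since $c_\kappa\ge0$ on $\{0,\dots,M\}$. It depends on only
$3m<3\kappa$ bits.
\end{enumerate}

Now let $\deg q\le t$. Applying Lemma~\ref{lem:slice}(i) in every block gives
\[
q=\sum_{\Psi=(\psi_e)_e}q_\Psi\bigl(x,(|w^e|)_e\bigr)\prod_e\psi_e(w^e),
\qquad\deg q_\Psi+\sum_e\kappa(\psi_e)\le t.
\]
Expand $q^2$ into terms $f(x)\prod_e\psi_e\psi_e'|w^e|^{i_e}$. For each term, take
$g_e=\tilde c_{e,\kappa(\psi_e)}\sigma_e^{i_e}$ if $\psi_e=\psi_e'$, and $g_e=0$
otherwise. This at most triples the degree bound $2t$. By
Lemma~\ref{lem:slice}(ii) and \eqref{eq:replace},
\[
L(q^2)=\sum_\Psi L_1\Bigl(q_\Psi\bigl(x,(\sigma_e)_e\bigr)^2
\prod_e\tilde c_{e,\kappa(\psi_e)}\Bigr).
\]
Each argument of $L_1$ is a sum of squares of polynomials of degree at most $3t$.
Hence $L(q^2)\ge0$ by \eqref{eq:psd1}. \qed
\end{proof}

\subsection{The Gap}
We turn Theorem~\ref{thm:knap} into a regression instance whose gap matches
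Proposition~\ref{prop:upper}.

\begin{theorem}\label{thm:cut}
There is an absolute constant $c>0$ such that, for $2\le r\le ck$ and
$1\le t\le ck$,
\[
1+\frac{c\,r^2}{k\max\{r,t\}}\le\Gamma_t^+(k,r)\le1+\frac{4r^2}{k\max\{r,t\}}.
\]
The lower bound holds for an instance with $p\le2k$, $\mu=1/k$, entries of $X$ in
$\{-1,0,1,2\}$, and entries of $y$ in $[k]$.
\end{theorem}
\begin{proof}
Let $c=1/(2C)\le1/2$, with $C$ from Theorem~\ref{thm:knap}. If $t\le2r$, then
\eqref{eq:YL} and \eqref{eq:chain} give $\Gamma_t^+(k,r)\le1+2r/k$. If $t>2r$, then
Proposition~\ref{prop:upper} gives $\Gamma_t^+(k,r)\le1+2r^2/(tk)$. The upper bound
follows in both cases.

For the lower bound, take $A$ and $b$ from Theorem~\ref{thm:knap}, and note that
$N\le k$. With all-ones vectors $1_N$ and $1_k$, define
\[
X=\begin{bmatrix}1_N^\top&1_k^\top\\A&0\end{bmatrix},\qquad
y=\begin{bmatrix}k\\b\end{bmatrix},\qquad\mu=\frac1k.
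\]
This matrix has rank at most $r$. The substitution $z=\beta=(u,1_N-u,1_{k-N})$ maps
binary $u$ to points of $\cU$ with $|z|=k$, and it does not raise degrees. It turns
$Q$ into $\|Au-b\|_2^2+\mu k$. Composing it with the accepting functional gives a
level-$t$ functional that satisfies \eqref{eq:cut} with equality for $\tau=\mu k$.
Hence $\V_t^+\le\mu k$.

Now let $\beta$ be feasible for \eqref{eq:srr}, and let $z$ be the indicator of a
set of size $k$ containing its support. Write $\beta=z+d$ and $s=\sum_id_i$. The
first residual is $s$, and $\|\beta\|_2^2=k+2s+\|d\|_2^2$. Let $u$ and $d'$ be the
first $N$ entries of $z$ and $d$. Minimizing separately over $s$ and $d'$ gives
\begin{align*}
Q(\beta)&\ge\mu k+(s^2+2\mu s)+\bigl(\|Au-b+Ad'\|_2^2+\mu\|d'\|_2^2\bigr)\\
&\ge\mu k-\mu^2+\frac{\mu\|Au-b\|_2^2}{\mu+\|A\|^2}.
\end{align*}
Put $\theta=r^2/(C\max\{r,t\})$, and observe that $\theta\ge4/(Cck)=8\mu$. By
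\eqref{eq:far},
\[
\frac{\Vopt}{\V_t^+}\ge1+\frac{\theta-\mu}{k}\ge1+\frac{\theta}{2k},
\]
which is the claimed lower bound. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}
For $k\ge r\ge2$, the ratio $k/(k-r+1)$ of Yi and Li remains the exact worst-case
gap of the standard Lasserre hierarchy up to level
$\max\{k-r+1,\lfloor k/2\rfloor\}$. With an objective cut, conditioning followed by
their binary redistribution attains the optimal order of the gap, provided that $r$
and $t$ are at most a small multiple of $k$. Two questions remain open. The first is
whether $\Gamma_t(k,r)=k/(k-r+1)$ for all $t<k$ when $r\ge3$. The second is how many
levels the exact ratio survives when $K$ is polynomially bounded, or when bounds on
$\beta$ are added to the formulation.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:basic}}\label{app:basic}
\begin{proof}
Let $|T|\le t$ and $o=1-\prod_{i\in T}(1-z_i)$. The functions $o$, $1-o$, and
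$\sum_{i\in T}z_i-o$ are nonnegative and depend on at most $t$ bits. So each is the
square of an element of $\cA_t$, and $0\le L(o)\le\min\{1,\sum_{i\in T}\bar z_i\}$.
Every linear form $g$ in $\beta_T$ satisfies $og=g$. The Cauchy--Schwarz inequality
gives $L(g)^2\le L(o)L(g^2)$, which proves (iii).

Taking $T=\{i\}$ gives $\bar z_i\in[0,1]$ and $\bar\beta_i^2\le\bar z_iB_{ii}$. The
cardinality condition gives $\sum_i\bar z_i=k$. Positivity on affine functions of
$\beta$ gives $B\succeq\bar\beta\bar\beta^\top$. Together these prove (i).

For any $a\in\R^p$, Lagrange's identity on $\cU$ reads
\[
|z|\sum_ia_i^2\beta_i^2-\Bigl(\sum_ia_i\beta_i\Bigr)^2
=\sum_{i<j}(a_i\beta_iz_j-a_j\beta_jz_i)^2.
\]
Applying $L$ proves (ii). \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:levelk}}\label{app:levelk}
\begin{proof}
Let $L$ be a level-$k$ functional. For $|S|=k$, let $Q_S$ be $Q-\Vopt$ with the
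variables outside $S$ set to zero. This quadratic is nonnegative, so it is a sum of
squares of affine functions $g$ of $\beta_S$. Since
$z_S\beta_i=z_{S\setminus\{i\}}\beta_i$ for $i\in S$, we have $z_Sg\in\cA_k$. Hence
$L(z_SQ_S)\ge0$.

Consider a monomial $f$ of $Q-\Vopt$, with support $U$ of size at most $2\le k$. It
occurs in $Q_S$ exactly when $U\subseteq S$. On $\cU$,
\[
\sum_{S\supseteq U,\ |S|=k}z_Sf=\binom{|z|-|U|}{k-|U|}f.
\]
The binomial coefficient is a polynomial in $|z|$ that equals $1$ at $|z|=k$. So the
right side differs from $f$ by an element of $(|z|-k)\cA_k$. Summing over the
monomials gives $L(Q)-\Vopt=\sum_SL(z_SQ_S)\ge0$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slice}}\label{app:slice}
\begin{proof}
A multilinear polynomial is \emph{harmonic} if it is annihilated by
$\partial=\sum_i\partial/\partial w_i$. We use three facts from
\cite[Lemma~3.7, Theorem~3.10, Lemma~3.12]{FM}. Harmonic polynomials have degree at
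most $M/2$. Homogeneous ones of different degrees are orthogonal on every slice. For
homogeneous harmonic $f,g$ of degree $\kappa$, the average of $fg$ over the slice
$|w|=\sigma$ is $c_\kappa(\sigma)\langle f,g\rangle$, for a symmetric bilinear form
independent of $\sigma$. This form is positive definite, because a nonzero $f$ is
nonzero on some slice. Let the family $\{\psi\}$ consist of an orthonormal basis in
each degree. Part (ii) follows.

For (i), let $\mathcal F_d$ be the space of homogeneous multilinear polynomials of
degree $d\ge1$, with the monomials as an orthonormal basis. The adjoint of
$\partial:\mathcal F_d\to\mathcal F_{d-1}$ sends $w_T$ to
$\sum_{i\notin T}w_{T\cup\{i\}}=(|w|-d+1)w_T$. Thus every element of $\mathcal F_d$
is a harmonic polynomial plus an element of $(|w|-d+1)\mathcal F_{d-1}$. Induction on
$d$ proves (i).

Under the conditions in (iii), both sides of each identity are polynomials in
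$\sigma$ of degree at most $M$. They agree at $M+1$ points by (ii), so they
coincide. \qed
\end{proof}

\end{document}
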